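# Crossing-moment empirical Bernstein inequalities for bounded self-adjoint operators, with matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic-dimension empirical Bernstein inequalities carry a factor $\sqrt{\log d_{\rm eff}}$ that is often spurious for non-commuting observations. We study how much of it can be removed by estimating higher moments. For i.i.d. bounded self-adjoint Hilbert–Schmidt operators whose variance has norm $\sigma^2$, one explicit moment of degree eight, of norm $\omega^8$, reduces $\log d_{\rm eff}$ in the leading term to $1+\log d_{\rm eff}/\log(e\sigma/\omega)$, up to a constant. Given known envelopes, the bound is fully empirical. Conversely, for small $\epsilon$, even $d\ge\epsilon^{-4}$ and $n\gtrsim\log d$, we construct $d\times d$ observations whose moments of every degree $\ell$ are within $\ell\epsilon$ of those of free signs, while the sample mean has error of order at least $\sqrt{\log d/(n\log(1/\epsilon))}$. Thus the dependence on $\omega$ is optimal, and a radius built from approximate moments of any fixed degree gains no more at nearly free data. A second example has exactly free moments through degree seven and keeps the whole factor $\sqrt{\log d}$.

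## 1 Introduction

Covariance, kernel and adjacency operators are commonly estimated by averaging, and a confidence radius in operator norm then controls their eigenvalues and eigenspaces. Let $X_1,\dots,X_n$ be i.i.d. bounded self-adjoint operators with mean $\mu$, and write

$$Y_t=X_t-\mu,\qquad S_n=\sum_{t\le n}Y_t,\qquad \Sigma=\mathbb EY_1^2,\qquad d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|.$$

Martinez-Taboada and Ramdas [8] give an observable $(1-\delta)$-confidence radius for $\mu$ that is asymptotic to

$$\sqrt{2\|\Sigma\|\log(2d_{\rm eff}/\delta)/n}.$$

They average polynomials in small groups of observations, turn the averages into confidence bounds for moments, and insert these into an oracle inequality.

The logarithm of the dimension is needed for diagonal noise but not for Wigner noise, and $\Sigma$ cannot tell the two apart. The conclusion of [8] asks whether its techniques can be extended to capture non-commutativity. The natural extension is to estimate moments in which independent observations interlace. The simplest one, $\mathbb E[Y_1Y_2Y_1Y_2]$, is known to be inadequate [12].

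We show that the *crossing moment*

$$\Omega:=\mathbb E\,[Y_1Y_2Y_3Y_1Y_4Y_3Y_2Y_4]\tag{1}$$

does work, and we determine how well. Our contributions are the following.

- **An inequality.** With $\sigma^2=\|\Sigma\|$ and $\omega^8=\|\Omega\|$, the leading term of the radius can be taken of order
$$\frac{\sigma}{\sqrt n}\sqrt{1+\frac{\log d_{\rm eff}}{\log(e\sigma/\omega)}}+\omega\sqrt{\frac{\log(1/\delta)}n}.$$
This is optimal up to constants for all values of the parameters when $\delta\le1/4$. Under the envelopes of [8], it is attained by an observable radius (Theorems 4.3 and 5.1, Corollary 6.2).
- **A lower bound for all degrees.** For random signed matchings in dimension $d$, the true error is $O(n^{-1/2})$ once $n\ge\log^2d$. Suppose that $\log^3(2d)\le n\lesssim d^{1/4}$, and that a radius uses only moments of fixed degree, known to a tolerance between $n^{-1}$ and $n^{-1/4}$. Then it is at least of order $\sqrt{\log d/(n\log n)}$ (Corollary 6.3). Our radius attains this order.
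- **The first useful degree.** Exact agreement with free moments through degree seven does not improve the order $\sqrt{\log d/n}$ (Proposition 6.4).

In this regime the method of [8] can therefore divide $\log d$ by $\log n$, and by no more.

## 2 Related work

**Empirical Bernstein inequalities.** The strategy of inserting variance bounds into an oracle inequality is used by Maurer and Pontil [10] for scalars, by Wang and Ramdas [13] for matrices, and in [8] for operators, with the oracle inequality of [9]. We follow this strategy and use the paired differences of [8].

**Inequalities that detect non-commutativity.** Tropp [12] introduced an alignment parameter involving a supremum over three unitaries. He showed by example that the unitaries cannot be dropped, and Proposition 6.4 extends that obstruction from degree four to degree seven. Bandeira, Boedihardjo and van Handel [2] remove the logarithm when the norm $v^2$ of the entrywise covariance is small.

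The closest result is due to Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [3]. For a $d\times d$ Gaussian series $G=\sum g_iA_i$, they prove

$$\mathbb E\|G\|\le2\sigma+6\kappa\sqrt{\log d},\qquad \kappa^2=\lambda_{\max}\big([A_jA_i]_{i,j}\big),\tag{2}$$

where $\kappa\le\min(\sigma,v)$. We take this block matrix, and its role in bounding creation operators, from [3]. Our new step allows the block matrix to have large eigenvalues, provided they contribute little to its partial trace. Theorem 4.2 contains (2) up to constants and can improve on it by a factor of order $\sqrt{\log d}$.

Bahmani [1] replaces $\sigma^2$ in the Khintchine inequality by the logarithmic mean of $\sigma^2$ and $\|\sum A_i\otimes A_i\|$. That closed-form bound gains nothing when $\Sigma=I$, but the same Hölder argument appears in our Lemma B.1.

**Combinatorial ingredients.** The crossings in (1) form a four-cycle, in analogy with the four-cycle test for quasi-random graphs [6]. Our main example uses inclusion matrices between subsets, which are relatives of the Kikuchi matrices of [14].

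## 3 Background

### 3.1 Moment operators

Operators act on a real separable Hilbert space $\mathbb H$. A complex space may be viewed as real, which doubles traces.

A *word* $w=(w_1,\dots,w_\ell)$ is a finite sequence of positive integers, of degree $|w|=\ell$. Its *moment operator* under a law $P$ is

$$M_w(P)=\mathbb E[Y_{w_1}\cdots Y_{w_\ell}].$$

Set $\chi(w)=1$ if repeatedly deleting two equal adjacent letters empties $w$, and $\chi(w)=0$ otherwise. These numbers are the mixed moments of freely independent symmetric signs.

We call $P$ *$\epsilon$-free* if $\mu=0$, $X_1^2=I$ almost surely, and

$$\|M_w(P)-\chi(w)I\|\le|w|\,\epsilon\quad\text{for every word }w.$$

An $\epsilon$-free law in dimension $d$ has $\Sigma=I$, $d_{\rm eff}=d$ and $\|\Omega\|\le8\epsilon$.

The true error quantile is

$$q_{n,\delta}(P)=\inf\{t:\mathbb P(\|S_n/n\|>t)\le\delta\}.$$

We write $C_\delta$ for constants that depend only on $\delta$.

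### 3.2 Scalar inequalities

Besides standard facts from [4], we use two results.

**Theorem 3.1 (Hypercontractivity [7, Chapter 5]).** If $f$ lies in the Gaussian chaos of order $h$, then $\|f\|_s\le(s-1)^{h/2}\|f\|_2$ for $s\ge2$.

Minkowski's inequality extends this to Hilbert-valued $f$.

**Theorem 3.2 (Bousquet [5]).** Let $Z=\sup_f\sum_{t\le n}f(Y_t)$, where the $Y_t$ are i.i.d. and $f$ ranges over countably many functions with $\mathbb Ef=0$, $\mathbb Ef^2\le s^2$ and $|f|\le c$. With probability at least $1-e^{-u}$,

$$Z\le\mathbb EZ+\sqrt{2u(ns^2+2c\,\mathbb EZ)}+\frac{cu}3\le2\,\mathbb EZ+s\sqrt{2nu}+\frac{4cu}3.$$

## 4 Oracle concentration inequalities

First let $Y$ be a centered symmetric matrix defined on a finite probability space. Choose an orthonormal basis $\phi_1,\dots,\phi_m$ of the mean-zero functions on that space, and expand $Y=\sum_i\phi_iA_i$. Then $\Sigma=\sum_iA_i^2$.

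Following [3], let $\mathcal C$ be the self-adjoint operator on $\mathbb H^m$ with blocks $\mathcal C_{ij}=A_jA_i$. For a block operator $T$, write $\operatorname{tr}_2T=\sum_iT_{ii}$. This partial trace preserves the Loewner order. The reason for choosing the word in (1) is the identity

$$\operatorname{tr}_2\mathcal C^4=\sum_{i,j,k,l}A_jA_i\,A_kA_j\,A_lA_k\,A_iA_l=\Omega.\tag{3}$$

All proofs are deferred to the appendices.

**Lemma 4.1.** Let $Y$ be centered, self-adjoint and bounded, with $\mathbb E\|Y\|_{\rm HS}^2<\infty$. Put $v^2=\sup_{\|H\|_{\rm HS}=1}\mathbb E\langle Y,H\rangle_{\rm HS}^2$. Then $\Omega\succeq0$ and

$$\sup_{\|x\|=1}\big(\mathbb E\langle x,Yx\rangle^2\big)^4\le\|\Omega\|\le\|\Sigma\|^2\min(\|\Sigma\|,v^2)^2.$$

**Theorem 4.2 (Master theorem).** Let $Y_t$ be i.i.d. copies of a centered symmetric matrix on a finite probability space, with $\|Y_t\|\le c$. Suppose that $\sigma>0$ and $r,\Lambda\ge1$ satisfy $\|\Sigma\|\le\sigma^2$, $\operatorname{tr}\Sigma\le r\sigma^2$, and

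$$\operatorname{tr}_2\big(\sigma^{-2}\mathcal C-\Lambda^{-1}I\big)_+\preceq e^{-2\Lambda}I.\tag{4}$$

Then

$$\mathbb E\|S_n\|\le11\,\sigma\sqrt{n\Big(1+\frac{\log r}{\Lambda}\Big)}+2c\log r.\tag{5}$$

By the central limit theorem, the Gaussian series with coefficients $A_i$ satisfies $\mathbb E\|G\|\le11\sigma\sqrt{1+\log r/\Lambda}$. For $\Lambda=\sigma^2/\kappa^2$, the left side of (4) vanishes. This recovers (2) up to constants, with the intrinsic dimension in place of $d$. Identity (3) supplies another admissible value of $\Lambda$.

**Theorem 4.3 (Crossing-moment Bernstein inequality).** Let $Y_t$ be i.i.d. centered self-adjoint operators with $\|Y_t\|\le c$ and $\mathbb E\|Y_t\|_{\rm HS}^2<\infty$. Suppose that $0<\omega\le\sigma$ and $r\ge1$ satisfy

$$\|\Sigma\|\le\sigma^2,\qquad\operatorname{tr}\Sigma\le r\sigma^2,\qquad\|\Omega\|\le\omega^8.\tag{6}$$

Then, for $\delta\in(0,1)$, the quantile $q_{n,\delta}$ is at most

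$$\rho_n(\sigma,\omega,r,c,\delta):=\frac{22\,\sigma}{\sqrt n}\sqrt{1+\frac{\log r}{\log(e\sigma/\omega)}}+\omega\sqrt{\frac{2\log(1/\delta)}n}+\frac{4c\log(r/\delta)}n.$$

As in [8], only upper bounds on the population quantities are required.

## 5 Empirical concentration inequalities

Throughout this section, $n$ is a multiple of eight. The $X_t$ are i.i.d. and self-adjoint, with $\|X_t\|\le c$ and $\operatorname{tr}X_t^2\le B$ for known $c,B>0$.

### 5.1 Auxiliary random variables

The differences $D_t=(X_{2t-1}-X_{2t})/\sqrt2$ satisfy $\mathbb E[D_t\otimes D_t]=\mathbb E[Y_1\otimes Y_1]$. Let

$$Z_1=D_1D_2D_3D_1D_4D_3D_2D_4,$$

and define $Z_2,\dots,Z_{n/8}$ in the same way from the later groups of four differences. Each letter occurs exactly twice, so $\mathbb EZ_s=\Omega$. We obtain unbiased estimators

$$\Sigma_n=\frac2n\sum_{t\le n/2}D_t^2,\qquad\Omega_n=\frac8n\sum_{s\le n/8}\frac{Z_s+Z_s^*}2.$$

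With $\beta=\sqrt{\log(4/\delta)/n}$, set

$$\sigma_u^2=\|\Sigma_n\|+2c^2\beta,\qquad r_u=1\vee\frac{\operatorname{tr}\Sigma_n+2B\beta}{\sigma_u^2},\qquad\omega_u^8=\sigma_u^8\wedge\big(\|\Omega_n\|+64c^8\beta\big).$$

### 5.2 The empirical Bernstein inequality

**Theorem 5.1.** Under the assumptions of this section, $R_n:=\rho_n(\sigma_u,\omega_u,r_u,2c,\delta/4)$ satisfies

$$\mathbb P\Big(\Big\|\frac1n\sum_{t\le n}X_t-\mu\Big\|\le R_n\Big)\ge1-\delta.$$

Moreover:

(a) For a fixed law with $\sigma^2=\|\Sigma\|>0$ and $\omega^8=\|\Omega\|$, almost surely

$$\sqrt nR_n\to22\,\sigma\sqrt{1+\frac{\log d_{\rm eff}}{\log(e\sigma/\omega)}}+\omega\sqrt{2\log(4/\delta)}.$$

(b) Suppose that $\dim\mathbb H=d$, $c=1$, $B=d$ and $n\ge\log^3(2d)$. Put $\epsilon=\|\Omega\|\vee n^{-1}$. With probability at least $1-\delta$,

$$R_n\le\frac{C_\delta}{\sqrt n}\sqrt{1+\frac{\log d}{\log(e/\epsilon)}}.$$

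When $\|\Omega\|\lesssim1/n$, part (b) replaces $\log d$ by $1+\log d/\log n$.

## 6 Lower bounds

In view of (2), one might expect a small crossing moment to give a polynomial gain, such as $\sigma+\omega\sqrt{\log d}$. This fails even when all moments are nearly free.

### 6.1 Nearly free observations with a large error

Fix $0<\epsilon\le1/32$, an integer $k\ge1$ and an even $d\ge\epsilon^{-4k}$. Put $m=\lceil2k/\epsilon\rceil$. Identify the subsets of $[m]$ of sizes $k-1$ and $k$ with a set $\mathcal S$ of coordinates of $\mathbb R^d$.

For $i\in[m]$, let $J_i$ be the adjacency matrix of the partial matching that joins $T$ to $T\cup\{i\}$ whenever $|T|=k-1$ and $i\notin T$. An observation is

$$X=\xi J_i+W.\tag{7}$$

Here $i$ is uniform on $[m]$ and $\xi$ is an independent fair sign. Given $i$, the matrix $W$ is the adjacency matrix of a uniform perfect matching of the coordinates not covered by $J_i$, with an independent fair sign on each edge. Call this law $P_{d,k,\epsilon}$.

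For comparison, let $Q_d$ be the law of a uniform signed perfect matching of all $d$ coordinates.

**Theorem 6.1.** For $\epsilon,k,d$ as above, both $P_{d,k,\epsilon}$ and $Q_d$ are $\epsilon$-free. Under $P_{d,k,\epsilon}$, for every $n\ge\max(64,2k)$,

$$\mathbb P\Big(\|S_n/n\|\ge\tfrac16\sqrt{k/n}\Big)\ge\tfrac38.$$

In contrast, $q_{n,\delta}(Q_d)\le C_\delta(n^{-1/2}+n^{-1}\log d)$ for every $n$.

The mechanism is an imbalance between the two layers of $\mathcal S$. A random index can almost always be added to a set, but it can be deleted only with probability $k/m$. A product of observations therefore leaves $\mathcal S$ almost immediately, and moments barely register its structure. The norm of the sum still sees that every $k$-set can be reached in $k$ ways.

The largest admissible $k$ is at least $\log d/(8\log(1/\epsilon))$. For this $k$, for $\delta\le1/4$ and for $n\ge\max(64,\log d)$, we get

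$$q_{n,\delta}(P_{d,k,\epsilon})\ge\frac1{17}\sqrt{\frac{\log d}{n\log(1/\epsilon)}}.\tag{8}$$

### 6.2 Sharpness

**Corollary 6.2 (Sharpness of the oracle inequality).** Let $0<\omega\le\sigma$, $r\ge1$ and $\delta\le1/4$. Up to universal constants,

$$\sup_P\ \limsup_{n\to\infty}\sqrt n\,q_{n,\delta}(P)\asymp\sigma\sqrt{1+\frac{\log r}{\log(e\sigma/\omega)}}+\omega\sqrt{\log(1/\delta)},$$

where $P$ ranges over bounded laws satisfying (6).

We next allow any oracle inequality and any moments up to a given degree. For estimates $\widehat M=(\widehat M_w)_{|w|\le\ell}$ and a tolerance $\gamma$, define

$$R^*_{\ell,\gamma}(\widehat M)=\sup\big\{q_{n,\delta}(P):\|M_w(P)-\widehat M_w\|\le\gamma\text{ for all }|w|\le\ell\big\},$$

where $P$ ranges over laws of symmetric $d\times d$ contractions. This is the smallest radius justified by knowing those moments to that tolerance.

With $c=1$ and $B=d$, the radius of [8] and the radius of Theorem 5.1 are both at least $R^*_{8,1/n}$, evaluated at their own estimates. Indeed, their confidence bounds cover every law whose moments lie within $1/n$ of those estimates.

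**Corollary 6.3 (Limit of the method).** Let $\delta\le1/4$, $\ell\ge8$ and $0<\gamma\le1$. Let $d\ge(4\ell/\gamma)^4$ be even and let $n\ge\max(64,\log d)$. If $\|\widehat M_w-M_w(Q_d)\|\le\gamma/2$ for all $|w|\le\ell$, then

$$\frac1{17}\sqrt{\frac{\log d}{n\log(4\ell/\gamma)}}\le R^*_{\ell,\gamma}(\widehat M)\le C_\delta\left(\sqrt{\frac{\log d}{n\log(e/\gamma)}}+\frac{\log d}n\right).$$

For fixed $\ell$, for $n^{-1}\le\gamma\le n^{-1/4}$ and for $\log^3(2d)\le n\le d^{1/4}/(4\ell)$, both sides have order $\sqrt{\log d/(n\log n)}$.

### 6.3 Degree seven does not suffice

**Proposition 6.4.** For every multiple $d$ of $2^{12}$, there is a centered law $P$ on symmetric $d\times d$ matrices with $X^2=I$ and $M_w(P)=\chi(w)I$ for all $|w|\le7$, such that

$$\liminf_{n\to\infty}\sqrt n\,q_{n,\delta}(P)\ge c_0\sqrt{\log d}\qquad\text{for all }\delta\le1/4.$$

Here $c_0>0$ is universal.

## 7 Applications

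**Rank-one updates.** One experiment in [8] uses $X=xx^\top$, with $x$ uniform on $\{\pm d^{-1/2}\}^d$ in the active coordinates. Here $d_{\rm eff}=d\ge2$, $\sigma^2=(d-1)/d^2$ and $v^2=2/d^2$. Lemma 4.1 gives $\omega^2\le\sigma v$, so $\log(e\sigma/\omega)\ge\frac14\log d$. By Theorem 5.1(a), the limit of $\sqrt nR_n$ is at most $C_\delta\sigma$, with no logarithm of the dimension.

**A case not covered by (2).** Take $P_{d,2,\epsilon}$, with $d$ the least even integer satisfying $d\ge\epsilon^{-8}$. Since $\|\Omega\|\le8\epsilon$, Theorem 4.3 gives $\limsup\sqrt n\,q_{n,\delta}\le C_\delta$ uniformly in $\epsilon$.

To evaluate $\kappa$, identify $u\in\mathbb H^m$ with the random vector $\sum_j\phi_ju_j$. Then $\langle u,\mathcal Cu\rangle=\mathbb E\langle Y'u,Yu'\rangle$, where primes denote an independent copy. In (7), choose $u=\xi e_{\{i\}}$. The inner product equals one whenever $i\ne i'$, and it is always at least $-1$. Hence $\kappa^2\ge1-\epsilon$, and (2) gives only order $\sqrt{\log d}$. The bound of [2] and the closed-form bound of [1] do no better, because $v\ge\kappa$ and $\Sigma=I$.

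## 8 Conclusion

Estimating moments can reveal that observations are nearly free, and doing so shortens the confidence radius. The gain starts at degree eight and is logarithmic in the accuracy of the estimates. Higher fixed degrees do not improve its order.

These results identify orders of magnitude. The constants are not optimized, and the radius of [8] remains smaller at the dimensions of its experiments. We also assume identical distributions, whereas [8] needs only common moments. Finally, Corollary 6.3 concerns moment operators acting on $\mathbb H$. It does not restrict resampling methods, or statistics such as $\kappa$ that are defined on a larger space.

## A Proofs

### A.1 Proof of Lemma 4.1

By Appendix C, we may assume that $Y$ is a matrix on a finite probability space. Positivity follows from (3).

The proof of [3, Proposition 1.3] shows that $\|\mathcal C\|\le\min(\|\Sigma\|,v^2)$. Also $\operatorname{tr}_2\mathcal C^2=\sum_jA_j\Sigma A_j\preceq\|\Sigma\|\Sigma$. The upper bound now follows from $\mathcal C^4\preceq\|\mathcal C\|^2\mathcal C^2$.

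For the lower bound, fix a unit vector $x$ with $s^2:=\sum_i\langle x,A_ix\rangle^2>0$. Put $a_i=\langle x,A_ix\rangle/s$ and $u=(a_ix)_i$. Then $u$ is a unit vector, and $\langle u,\mathcal Cu\rangle=\|\sum_ia_iA_ix\|^2\ge s^2$. By Jensen's inequality,

$$s^8\le\langle u,\mathcal C^4u\rangle=\sum_{i,j}a_ia_j\langle x,(\mathcal C^4)_{ij}x\rangle\le\langle x,\Omega x\rangle.$$

The last step bounds the norm of a positive semidefinite $m\times m$ matrix by its trace. ∎

### A.2 Proof of Theorem 4.2

Rescale so that $\sigma=1$. Put $p=1\vee\lceil\log r\rceil$ and $x=\log r/\Lambda$. Then $p-1\le\log r$ and $r^{1/(2p)}\le\sqrt e$.

**Step 1: the creation operator.** Let $F=(F_{\mathbf i})_{\mathbf i\in[m]^h}$ be an $\mathbb H$-valued tensor, symmetric in its indices, with $\|F\|^2=\sum_{\mathbf i}\|F_{\mathbf i}\|^2$. Define a symmetric tensor of order $h+1$ by

$$(\mathcal AF)_{\mathbf i}=\frac1{\sqrt{h+1}}\sum_{l=1}^{h+1}A_{i_l}F_{\mathbf i\setminus l},$$

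where $\mathbf i\setminus l$ omits the $l$-th index. Write $F_{\cdot\mathbf k}=(F_{i\mathbf k})_i\in\mathbb H^m$. Expanding the square and using symmetry gives

$$\|\mathcal AF\|^2=\sum_{\mathbf i}\langle F_{\mathbf i},\Sigma F_{\mathbf i}\rangle+h\sum_{\mathbf k\in[m]^{h-1}}\langle F_{\cdot\mathbf k},\mathcal CF_{\cdot\mathbf k}\rangle,\tag{9}$$

where the last term is absent for $h=0$. This is the identity behind (2).

Let $\eta=\max(1/\Lambda,1/p)$ and $T=(\mathcal C-\eta I)_+$, so that $\mathcal C\preceq\eta I+T$. Since $\|\mathcal C\|\le1$, we have $T\preceq I$. Condition (4) gives $\operatorname{tr}_2T\preceq e^{-2\Lambda}I$. Finally, $(s-\eta)_+\le s^2/(4\eta)$ and $\operatorname{tr}\mathcal C^2=\operatorname{tr}\Sigma^2\le r$. Hence $\operatorname{tr}T\le rp/4$, and

$$e\,(\operatorname{tr}T)^{1/(2p)}\le e^{3/2}(p/4)^{1/(2p)}\le e^{3/2+1/(8e)}<4.7.$$

For $h\le p-1$ and $\|F\|=1$, identity (9) and Lemma B.1 with $\lambda=2\Lambda$ give

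$$\|\mathcal AF\|^2\le1+\eta(p-1)+4.7\Big(1+\frac p{2\Lambda}\Big)\le10(1+x)=:\alpha^2.\tag{10}$$

Here we used $\eta(p-1)\le1+x$ and $p/\Lambda\le1+x$.

**Step 2: multiplication by $S_n$.** Let $\mathbb E_t$ integrate out the $t$-th observation. Every $\mathbb H$-valued function of the sample has an orthogonal Hoeffding decomposition $f=\sum_{L\subseteq[n]}f_L$. The component $f_L$ depends only on the observations in $L$, satisfies $\mathbb E_tf_L=0$ for $t\in L$, and is said to have degree $|L|$. We have

$$S_nf_L=\sum_{t\notin L}Y_tf_L+\sum_{t\in L}(1-\mathbb E_t)(Y_tf_L)+\sum_{t\in L}\mathbb E_t(Y_tf_L).$$

Call the three resulting linear maps $S^+$, $S^0$ and $S^-$. They change the degree by $+1$, $0$ and $-1$, and they commute with permutations of the sample. Since $S_n$ is self-adjoint, $S^-=(S^+)^*$. The map $S^0$ preserves each component $L$ and has norm at most $c|L|$ on it.

Write $\phi_i^{(t)}$ for $\phi_i$ evaluated at the $t$-th observation. The permutation-invariant functions of degree $h\le n$ are the images of the symmetric tensors under the isometry

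$$U_hF=\binom nh^{-1/2}\sum_{t_1<\dots<t_h}\ \sum_{\mathbf i}F_{\mathbf i}\,\phi_{i_1}^{(t_1)}\cdots\phi_{i_h}^{(t_h)}.$$

Collecting terms and using $\binom n{h+1}/\binom nh=(n-h)/(h+1)$, we find

$$S^+U_hF=\sqrt{n-h}\;U_{h+1}\mathcal AF\qquad(h<n),$$

while $S^+$ vanishes in degree $n$. By (10) and the orthogonality of different degrees, every invariant $f$ of degree at most $p-1$ satisfies

$$\|S_nf\|_{L^2}\le M\|f\|_{L^2},\qquad M:=2\alpha\sqrt n+c(p-1).$$

**Step 3: moments.** For a fixed vector $y$, the function $S_n^jy$ is invariant and has degree at most $j$. Summing over an orthonormal basis of vectors $y$,

$$\mathbb E\operatorname{tr}S_n^{2p}=\sum_y\|S_n^py\|_{L^2}^2\le M^{2p-2}\sum_y\|S_ny\|_{L^2}^2\le M^{2p-2}\,nr\le rM^{2p}.$$

Thus $\mathbb E\|S_n\|\le\sqrt e\,M$. Since $2\sqrt{10e}<11$ and $\sqrt e<2$, this proves (5). ∎

### A.3 Proof of Theorem 4.3

Put $\Lambda=\log(e\sigma/\omega)$. We first prove (5) for this $\Lambda$. By Appendix C we may work in the setting of Theorem 4.2, and we rescale so that $\sigma=1$.

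We have $\omega=e^{1-\Lambda}\le1/\Lambda$. For $\eta>0$ and real $s$,

$$(s-\eta)_+\le\frac{27}{256}\,\frac{s^4}{\eta^3}.$$

Together with (3), this gives

$$\operatorname{tr}_2(\mathcal C-\Lambda^{-1}I)_+\preceq\frac{27}{256}\Lambda^3\,\Omega\preceq e^{-2}\omega^5I\preceq e^{-2}\omega^2I=e^{-2\Lambda}I.$$

So (4) holds, and (5) follows.

Return to the original operators. Apply Theorem 3.2 to the functions $Y\mapsto\pm\langle x,Yx\rangle$, with $x$ in a countable dense subset of the unit sphere. Their variances are at most $\omega^2$ by Lemma 4.1, and $Z=\|S_n\|$. Take $u=\log(1/\delta)$, insert (5), and divide by $n$. ∎

### A.4 Proof of Theorem 5.1

Let $x$ and $y$ be top unit eigenvectors of the deterministic positive compact operators $\Sigma$ and $\Omega$. Then

$$\langle x,D_t^2x\rangle\in[0,2c^2],\qquad\operatorname{tr}D_t^2\in[0,2B],\qquad\langle y,Z_sy\rangle\in[-16c^8,16c^8].$$

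These variables have means $\|\Sigma\|$, $\operatorname{tr}\Sigma$ and $\|\Omega\|$. Three applications of Hoeffding's inequality show that $(\sigma_u,\omega_u,r_u)$ satisfies (6) with probability at least $1-3\delta/4$. The truncation at $\sigma_u^8$ is harmless, because $\|\Omega\|\le\|\Sigma\|^4$.

On this event, Theorem 4.3 and $\|Y_t\|\le2c$ give $R_n\ge q_{n,\delta/4}$. The error exceeds this deterministic number with probability at most $\delta/4$, which proves coverage.

Part (a) follows from the strong law for $\operatorname{tr}\Sigma_n$, and for $\Sigma_n$ and $\Omega_n$ in Hilbert–Schmidt norm. Lemma 4.1 ensures that $0<\omega\le\sigma$.

For (b), note that $r_u\le d$ and $\epsilon\le1$. The matrix Bernstein inequality [11] gives, with probability at least $1-\delta$,

$$\|\Omega_n-\Omega\|\le C_\delta\Big(\sqrt{\log(2d)/n}+\log(2d)/n\Big)\le C_\delta\,n^{-1/3}.$$

On this event, $\sigma_u\le K$ and $\omega_u\le K\epsilon^{1/24}$ for some $K=K(\delta)$. The function $\sigma^2/\log(e\sigma/\omega)$ increases in both variables on $0<\omega\le\sigma$. Hence

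$$\frac{\sigma_u^2}{\log(e\sigma_u/\omega_u)}\le\frac{24K^2}{\log(e/\epsilon)}.$$

This controls the first term of $R_n$. The other two sum to at most $C_\delta(n^{-1/2}+n^{-1}\log d)$. They are absorbed because $\log d\cdot\log(e/\epsilon)\le n^{1/3}\log(en)=O(n)$. ∎

### A.5 Proof of Theorem 6.1

**Sizes.** We have $m\ge64k$ and $m+1\le3k/\epsilon$. Therefore

$$m\le|\mathcal S|=\binom{m+1}k\le(3e/\epsilon)^k\le\epsilon^{-2k},\qquad3m\le\epsilon^{-2k}.$$

In particular $d\ge3m|\mathcal S|$, so the construction fits. Each observation is a signed perfect matching, so it is symmetric and squares to $I$. Its law is invariant under negation.

**Moments.** Cancel equal adjacent letters of $w$. If nothing remains, then $M_w=I$. If one letter remains, then $M_w=0$. It suffices to prove $\|M_w\|\le\ell\epsilon$ for words of degree $\ell\ge2$ without equal adjacent letters. We may assume $\ell\le m$, since otherwise $\ell\epsilon>1$.

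Fix a coordinate $x_0$ and apply the factors of the word to $e_{x_0}$ from right to left. This traces a path $x_0,x_1,\dots,x_\ell$, each step using an edge of some $J_i$ or of some $W$. The result is $e_{x_\ell}$ times the product of the edge signs. Call the path *good* if:

1. one of its first two steps uses a $W$-edge; and
2. the first $W$-step, and every later step, ends at a previously unvisited coordinate outside $\mathcal S$.

Goodness does not depend on the signs. The last edge of a good path is a $W$-edge traversed only once, and its sign is independent of everything else. So good paths contribute zero to the expectation, and

$$\|M_we_{x_0}\|_1\le\mathbb P(\text{the path is not good}).$$

Suppose that the first two steps are both $J$-steps. Then one of them deletes its index from a $k$-set: the first step if $x_0$ is a $k$-set, and the second if $x_0$ is a $(k-1)$-set. That index is independent of the set, because the two letters differ. Hence condition 1 fails with probability at most $k/m$.

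Now condition on all indices, and reveal $W$-edges as the path uses them. At the first $W$-step nothing has been revealed. At each later step before a failure, the current coordinate is new and lies outside $\mathcal S$. Its only revealed edge belongs to the preceding letter, which differs from the current one.

The next coordinate is therefore uniform among at least $d-|\mathcal S|-2\ell$ possibilities. At most $|\mathcal S|+\ell$ of them violate condition 2. So each step fails with probability at most

$$\frac{2|\mathcal S|}{(3m-3)|\mathcal S|}\le\frac1m.$$

Every column of $M_w$ thus has $\ell_1$-norm at most $(k+\ell)/m\le2k\ell/m\le\ell\epsilon$. The same holds for the rows, by reversing the word. Schur's test gives $\|M_w\|\le\ell\epsilon$.

For $Q_d$, use the same argument with no $J$-edges and no excluded set. Since $d\ge3m^2$, each step fails with probability at most $m/(d-2m)\le1/m$.

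**The error under $P_{d,k,\epsilon}$.** Write

$$S_n=\sum_is_iJ_i+\sum_tW_t,\qquad s_i=\sum_t\xi_t\mathbf 1\{i_t=i\}.$$

Put $N=\min(n,m)\ge\max(64,2k)$. Choose a set $\mathcal I\subseteq[m]$ of size $N$ containing all sampled indices, and signs $\theta_i$ with $\theta_is_i=|s_i|$, as functions of the pairs $(i_t,\xi_t)$. For $j\in\{k-1,k\}$, define the unit vector

$$u_j=\binom Nj^{-1/2}\sum_{T\subseteq\mathcal I,\ |T|=j}\Big(\prod_{i\in T}\theta_i\Big)e_T.$$

For $i\in\mathcal I$,

$$\theta_i\langle u_k,J_iu_{k-1}\rangle=\frac{\binom{N-1}{k-1}}{\sqrt{\binom N{k-1}\binom Nk}}=\frac{\sqrt{k(N-k+1)}}N\ge\sqrt{\frac k{2N}}.$$

With $V=\sum_i|s_i|$, it follows that

$$\|S_n\|\ge V\sqrt{\frac k{2N}}+\sum_t\langle u_k,W_tu_{k-1}\rangle.\tag{11}$$

Let $\nu=n/m$. Then $\mathbb Es_i^2=\nu$ and $\mathbb Es_i^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|s_i|\ge\nu/\sqrt{1+3\nu}$, so $\mathbb EV\ge\frac12\sqrt{nN}$.

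Changing one observation changes $V$ by at most two, so $\operatorname{Var}V\le n$ by the Efron–Stein inequality. By Chebyshev's inequality, $V\ge\frac14\sqrt{nN}$ with probability at least $1-16/N\ge3/4$.

Given the pairs $(i_t,\xi_t)$, the last sum in (11) has a symmetric law. It is therefore nonnegative with conditional probability at least $1/2$. Hence $\|S_n\|\ge\sqrt{nk/32}\ge\frac16\sqrt{nk}$ with probability at least $3/8$.

**The error under $Q_d$.** The moment bound applies with $k=1$ and $\epsilon=d^{-1/4}\le1/32$. Use Theorem 4.3 with $\sigma=c=1$, $r=d$ and $\omega^8=8d^{-1/4}$. Then $\log(e/\omega)\ge\frac1{32}\log d$, which gives the claim. ∎

### A.6 Proof of Corollary 6.2

The upper bound is Theorem 4.3. Put $\Lambda=\log(e\sigma/\omega)$. Three laws give the lower bound.

First, the scalar $Y=\pm\omega$ satisfies (6). By the central limit theorem, it gives order $\omega\sqrt{\log(1/\delta)}$.

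Second, let $Y=2^{-1/2}\sigma\xi(e_0e_i^\top+e_ie_0^\top)$, with $i$ uniform on $[m]$ and $\xi$ a fair sign. Then $\|\Sigma\|=\sigma^2/2$, $\operatorname{tr}\Sigma=\sigma^2$ and $v^2=\sigma^2/m$. By Lemma 4.1, condition (6) holds for large $m$. The variable $\|S_n\|/\sqrt n$ converges in law to $\sigma\|g\|/\sqrt{2m}$, with $g$ standard Gaussian in $\mathbb R^m$. This gives order $\sigma$.

Third, put $\epsilon=(\omega/\sigma)^8/32$ and $d=2\lfloor r/2\rfloor$, so that $\log(1/\epsilon)\le8\Lambda$. If $d<\epsilon^{-4}$, then $\log r\le33\Lambda$ and the second law suffices. Otherwise, multiply the observations in (8) by $\sigma$. They satisfy (6) and give order $\sigma\sqrt{\log r/\Lambda}$. ∎

### A.7 Proof of Corollary 6.3

Take $\epsilon=\gamma/(4\ell)\le1/32$. By Theorem 6.1, the moments of $P_{d,k,\epsilon}$ and $Q_d$ of degree at most $\ell$ differ by at most $2\ell\epsilon=\gamma/2$. So $P_{d,k,\epsilon}$ is included in the supremum defining $R^*_{\ell,\gamma}(\widehat M)$, and (8) gives the lower bound.

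Every law in that supremum has $\|\Sigma\|\le1$ and $\|\Omega\|\le\gamma+\gamma/2+8\epsilon\le2\gamma$. Apply Theorem 4.3 with $\sigma=1$, $r=d$, $c=2$ and $\omega^8=\min(1,2\gamma)$. The upper bound follows from $\log(e/\omega)\ge\frac18\log(e/\gamma)$ and $\log d\ge\log(e/\gamma)$. ∎

### A.8 Proof of Proposition 6.4

Join $x,y\in\mathbb Z_{12}$ when $x-y\in\Delta:=\{\pm1,\pm2,\pm3\}$. Let $A$ be the adjacency matrix of this graph, and put $\Gamma=\mathbf 1\mathbf 1^\top-2A$.

The graph is $6$-regular, so $\Gamma\mathbf 1=0$. Exactly $18$ pairs $(a,b)\in\Delta^2$ have $a+b\in\Delta$, so $\operatorname{tr}A^3=216$. It follows that

$$\operatorname{tr}\Gamma^3=-8(\operatorname{tr}A^3-6^3)=0.$$

Number the factors of $(\mathbb R^2)^{\otimes12}$ by $0,\dots,11$. Let $U_x$ act as $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ on factor $x$, as $\operatorname{diag}(1,-1)$ on each neighbouring factor $y<x$, and as the identity elsewhere. These matrices are symmetric involutions. They satisfy $U_xU_y=\Gamma_{xy}U_yU_x$, and $\operatorname{tr}(U_xU_y)=0$ for $x\ne y$.

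With $N=d/2^{12}$, let

$$X=\operatorname{diag}(\xi_1,\dots,\xi_N)\otimes U_x,$$

where $x$ is uniform and the $\xi_j$ are independent fair signs.

After cancellation, it suffices to show $M_w=0$ for nonempty words of degree at most seven without equal adjacent letters. If some letter occurs an odd number of times, this follows from symmetry. Otherwise the degree is at most six and each letter occurs exactly twice, since four non-adjacent occurrences need seven positions.

The product is then $\prod\Gamma_{x_ax_b}\,I$, taken over the pairs of letters $a,b$ that interlace. These pairs form a graph on at most three vertices. It has an edge, because a pairing without crossings contains an adjacent pair. So it either has a vertex of degree one or is a triangle. The expectation vanishes by $\Gamma\mathbf 1=0$ in the first case and by $\operatorname{tr}\Gamma^3=0$ in the second.

Finally, $S_n/\sqrt n$ converges in law to a block diagonal matrix with blocks $12^{-1/2}\sum_xg_{jx}U_x$, where the $g_{jx}$ are independent standard Gaussians. Taking the normalized trace against $U_0$ shows that block $j$ has norm at least $|g_{j0}|/\sqrt{12}$. The median of $\max_{j\le N}|g_{j0}|$ has order $\sqrt{\log(2N)}$, which is comparable to $\sqrt{\log d}$. ∎

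## B Auxiliary results

The following lemma is the key step in Theorem 4.2. The trivial bound on its left side is $h\|F\|^2$. For symmetric tensors, a small partial trace reduces this by a logarithmic factor.

**Lemma B.1.** Let $\mathbb H$ be finite-dimensional and $\lambda>0$. Let $T$ be an operator on $\mathbb H^m$ with $0\preceq T\preceq I$ and $\operatorname{tr}_2T\preceq e^{-\lambda}I$. For integers $1\le h<p$ and every symmetric $\mathbb H$-valued tensor $F$ of order $h$,

$$h\sum_{\mathbf k\in[m]^{h-1}}\langle F_{\cdot\mathbf k},TF_{\cdot\mathbf k}\rangle\le e\,(\operatorname{tr}T)^{1/(2p)}\Big(1+\frac p\lambda\Big)\|F\|^2.$$

*Proof.* Complexify $\mathbb H$, with inner products linear in the second argument. Let $K_i:\mathbb H\to\mathbb H^m$ be the $i$-th block column of $T^{1/2}$. Then

$$\sum_iK_iK_i^*=T\preceq I,\qquad\sum_iK_i^*K_i=\operatorname{tr}_2T\preceq e^{-\lambda}I.\tag{12}$$

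Let $z_1,\dots,z_m$ be independent standard complex Gaussians, and define

$$f=\frac1{\sqrt{h!}}\sum_{\mathbf i}F_{\mathbf i}\,z_{i_1}\cdots z_{i_h},\qquad\psi=\sum_iK_i\,\partial_{z_i}f,\qquad K=\sum_i\bar z_iK_i.$$

By Wick's formula and the symmetry of $F$, we have $\mathbb E\|f\|^2=\|F\|^2$, and the left side of the lemma equals $\mathbb E\|\psi\|^2$.

Since $\psi$ is holomorphic, Gaussian integration by parts gives $\mathbb E\langle\psi,Kf\rangle=\mathbb E\|\psi\|^2$. Hence $\mathbb E\|\psi\|^2\le\mathbb E\|Kf\|^2$. Put $q=2p$ and $m_j=\mathbb E\operatorname{tr}(K^*K)^j$. Hölder's inequality and Theorem 3.1 yield

$$\mathbb E\|\psi\|^2\le m_q^{1/q}\,\|f\|_{2q/(q-1)}^2\le m_q^{1/q}\Big(\frac{q+1}{q-1}\Big)^h\|F\|^2\le e\,m_q^{1/q}\|F\|^2.\tag{13}$$

It remains to bound $m_q$. We have $m_1=\operatorname{tr}T$. For $j\ge1$, integration by parts gives

$$m_{j+1}=\sum_{a=0}^j\ \mathbb E\sum_i\operatorname{tr}\big[K_i^*(KK^*)^{j-a}K_i(K^*K)^a\big].$$

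Let $x$ and $y$ run over orthonormal eigenbases of $KK^*$ and $K^*K$, with eigenvalues $s_x$ and $t_y$. Put $b_{xy}=\sum_i|\langle x,K_iy\rangle|^2$. By (12), $\sum_yb_{xy}\le1$ and $\sum_xb_{xy}\le e^{-\lambda}$. The sum over $i$ above equals $\sum_{x,y}b_{xy}s_x^{j-a}t_y^a$, and Hölder's inequality bounds it by

$$\Big(\sum_{x,y}b_{xy}s_x^j\Big)^{1-a/j}\Big(\sum_{x,y}b_{xy}t_y^j\Big)^{a/j}\le e^{-\lambda a/j}\operatorname{tr}(K^*K)^j.$$

Since $\sum_{a\ge0}e^{-\lambda a/j}\le1+j/\lambda$, we obtain $m_{j+1}\le(1+j/\lambda)m_j$. By the arithmetic–geometric mean inequality,

$$m_q\le\operatorname{tr}T\prod_{j=0}^{q-1}\Big(1+\frac j\lambda\Big)\le\operatorname{tr}T\,\Big(1+\frac p\lambda\Big)^q.$$

Substituting into (13) completes the proof. ∎

## C Finite-rank reduction

Let $Y$ be centered and self-adjoint, with $\|Y\|\le c$ and $\mathbb E\|Y\|_{\rm HS}^2<\infty$. Choose finite $\sigma$-fields $\mathcal F_s$ increasing to the one generated by $Y$, and finite-rank projections $\Pi_s$ increasing to $I$. The operators

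$$Y^{(s)}=\Pi_s\,\mathbb E[Y\mid\mathcal F_s]\,\Pi_s$$

are centered symmetric matrices on finite probability spaces, and they have norm at most $c$. By martingale convergence and dominated convergence, $\mathbb E\|Y^{(s)}-Y\|_{\rm HS}^2\to0$.

It follows that $\Sigma^{(s)}\to\Sigma$ in trace norm. The quantities $v$, $\mathbb E\langle x,Yx\rangle^2$ and $\mathbb E\|S_n\|$ converge as well. Replacing one factor of (1) at a time gives

$$\|\Omega^{(s)}-\Omega\|\le8c^7\,\mathbb E\|Y^{(s)}-Y\|\to0.$$

Lemma 4.1 therefore passes to the limit.

If $Y$ satisfies (6) and $a>1$, then $Y^{(s)}$ satisfies (6) with $(a\sigma,a\omega,r)$ for all large $s$. This scaling leaves $\log(e\sigma/\omega)$ unchanged. Letting $s\to\infty$ and then $a\downarrow1$ transfers (5), with $\Lambda=\log(e\sigma/\omega)$, from $Y^{(s)}$ to $Y$.
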